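# The size of approximate solutions of set-valued convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of a set-valued minimization problem is a set of points. We ask how many points are needed to attain the infimum up to an error $\varepsilon$, and answer the question for convex problems with $n$ variables and $d\ge2$ objectives. The worst-case order is $\varepsilon^{-(d-1)/2}$ if $d<2n+1$, $(\varepsilon\log^2(1/\varepsilon))^{-n}$ if $d=2n+1$, and $\varepsilon^{-n}$ if $d>2n+1$. In each case, a single function is extremal for all $\varepsilon$. If only solutions of linear scalarizations are admitted, as in the $C^-$-solutions of Hamel and Schrage, the worst-case order is $\varepsilon^{-(d-1)/2}$ for every $n\ge2$. This order occurs even for functions whose unrestricted approximate solutions grow arbitrarily slowly. For $n=1$, the restriction costs at most a factor of two.

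## 1 Introduction

The infimum of a set-valued function is, as a rule, not one of its values. Heyde and Löhne [9] therefore look for a set of points, an infimizer, whose values jointly generate the infimum, and they require these values to be minimal. Hamel and Schrage [8] proposed a second concept, the $C^-$-solution, in which every point has to minimize a linear scalarization. Their inf-translation turns an infimizer into a singleton, but the infimizer itself enters the translated function. This note determines how large such a set must be for a prescribed accuracy, and how much the choice between the two concepts matters.

Finite $\varepsilon$-infimizers were introduced for convex vector optimization in [10]; for approximate solutions of set-valued problems, see [5]. The known estimates of their size come from the image space. By the results of Dudley [6] and of Bronshtein and Ivanov [3], a convex body in $\mathbb R^d$ can be approximated within $\varepsilon$ by a polytope with $O(\varepsilon^{-(d-1)/2})$ facets or vertexes, respectively. The corresponding convergence rate for a vector optimization algorithm is proven in [1], where further references can be found.

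In a set-valued problem, however, one point of the pre-image space contributes a whole set to the infimum, so counting vertexes may greatly overestimate the size of a solution. We do not know of an earlier result which takes this into account. An elementary argument gives a second bound, $O(\varepsilon^{-n})$, in terms of the number $n$ of variables. We prove that the smaller of the two bounds is sharp whenever their exponents differ. When they coincide, that is for $d=2n+1$, both are too large, by exactly a factor of order $\log^{2n}(1/\varepsilon)$.

Requiring minimal values does not change these numbers. Requiring solutions of scalarizations does: for $n\ge2$, the whole benefit of having few variables is lost. That the two solution concepts differ was observed in [8, example 5.4]. It turns out that the difference in size is as large as the classical bound permits.

The logarithmic upper bound is the main difficulty. One ingredient is a covering lemma for maps with quadratically small increments. It is in the spirit of the quantitative Morse–Sard theorem of Yomdin [13] and the borderline theorem of Bates [2], and it uses the Euclidean case of the segment inequality of Cheeger and Colding [4]. A second ingredient is needed because the sublevel sets of the scalarizations may have arbitrary shapes. We show that either their shape is stable over many scales, or they are so large that a sparse grid meets them. The lower bounds rest on the classical device of rearranging binary digits, and they are related to Whitney's example [12].

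Section 2 fixes the setting. The upper bounds are proven in section 3, and the extremal function is constructed in section 4. Section 5 compares the two solution concepts.

## 2 Preliminaries

### 2.1 Set-valued functions and their scalarizations

Let $X=\mathbb R^n$ and $Z=\mathbb R^d$ with $n\ge1$, $d\ge2$, and put
$$m=d-1 .$$
We identify $Z$ with its dual. Its Euclidean norm, closed unit ball and unit sphere are $\|\cdot\|$, $B$ and $\mathbb S$. On $\mathbb R^n$ and $\mathbb R^m$ we use the maximum norm $|\cdot|$, also for distances and arc length. The letter $c$ denotes positive constants which may change from line to line. They depend only on $n$ and $d$ and, in the lower bounds, on the ordering cone.

Let $C\subseteq Z$ be a closed, convex, pointed cone; $C=\{0\}$ is allowed. Then
$$C^-=\{z^*\mid \forall z\in C\colon z^*(z)\le0\}$$
has non-empty interior. As in [8], the image space is
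$$\mathcal G(C)=\{A\subseteq Z\mid A=\operatorname{cl}\operatorname{co}(A+C)\},$$
ordered by $\supseteq$. The infimum of a family in $\mathcal G(C)$ is the closed convex hull of its union.

A uniform bound on the size of approximate solutions requires a normalization.

**Definition 2.1.** The class $\mathcal K$ consists of the functions $f\colon X\to\mathcal G(C)$ of the form
$$f(x)=K_x+C,\qquad K_x=\{z\in Z\mid (x,z)\in K\},$$
where $K\subseteq X\times B$ is non-empty, compact and convex. We say that $K$ generates $f$.

Such a function has a closed convex graph and a compact domain $\operatorname{dom}f=\{x\mid f(x)\ne\emptyset\}$. Moreover,
$$I(f):=\inf_{x\in X}f(x)=P+C,$$
where $P$ is the projection of $K$ onto $Z$. Up to scaling, $\mathcal K$ includes every vector optimization problem with a continuous $C$-convex objective on a compact convex set: take for $K$ the convex hull of the graph of the objective.

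For $z^*\in C^-\setminus\{0\}$, the scalarization of $f$ is
$$\varphi_{f,z^*}(x)=\inf\{-z^*(z)\mid z\in f(x)\},$$
and its minimizers are the *$z^*$-solutions*. For every $u\in\mathbb S$ we define the excess
$$e_u(x)=\max_{z\in P}u(z)-\max_{z\in K_x}u(z)\in[0,+\infty],$$
where $\max\emptyset=-\infty$. Since $K$ is compact and convex, $e_u$ is convex and lower semi-continuous, and it attains the value $0$. If $u\in C^-$, then $e_u=\varphi_{f,u}-\min\varphi_{f,u}$.

### 2.2 Approximate infimizers

A set $M\subseteq X$ is an *infimizer* if $\inf_{x\in M}f(x)=I(f)$. Let $\Sigma(f)$ be the set of points which are $z^*$-solutions for some $z^*\in C^-\setminus\{0\}$. A *$C^-$-solution* is an infimizer contained in $\Sigma(f)$, see [8, definition 5.3].

**Definition 2.2.** Let $f\in\mathcal K$ and $\varepsilon>0$. A set $M\subseteq X$ is an *$\varepsilon$-infimizer* if
$$I(f)\subseteq\inf_{x\in M}f(x)+\varepsilon B .$$
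The least cardinality of an $\varepsilon$-infimizer is $N(f,\varepsilon)$. The least cardinality of an $\varepsilon$-infimizer contained in $\Sigma(f)$ is $N^-(f,\varepsilon)$.

**Lemma 2.3.** *A finite set $M$ is an $\varepsilon$-infimizer if, and only if, for each $u\in C^-\cap\mathbb S$ there is $x\in M$ with $e_u(x)\le\varepsilon$.*

*Proof.* Both statements fail if $M$ does not meet $\operatorname{dom}f$. Otherwise, $\inf_{x\in M}f(x)+\varepsilon B$ is non-empty, closed and convex. Its support function at $u\in\mathbb S$ equals $\varepsilon+\max_{x\in M}\max_{K_x}u$ if $u\in C^-$, and $+\infty$ if not. Compare this with the support function of $P+C$. $\square$

### 2.3 Convex bodies

By a *symmetric body* we mean a compact convex set $S=-S\subseteq\mathbb R^n$ with non-empty interior. Put $U=[-1,1]^n$. We use two classical facts (see [11]). By John's theorem, each symmetric body satisfies $U\subseteq S\subseteq nU$ in suitable linear coordinates. By Minkowski's theorem, a convex body $L$ with centroid $g$ satisfies $-(L-g)\subseteq n(L-g)$, hence
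$$L\supseteq g+\tfrac1{n+1}(L-L).\tag{2.1}$$
Here and below, $L-L=\{x-y\mid x,y\in L\}$.

**Lemma 2.4.** *Let $S\subseteq\mathbb R^n$ be a symmetric body.*

*(a) If $S'\supseteq S$ is a symmetric body with $\operatorname{vol}S'\le2^n\operatorname{vol}S$, then $S'\subseteq c_0S$, where $c_0=n(2n)^n$.*

*(b) Let $R,\lambda\ge1$ and $y\in\mathbb R^n$. There is a set of at most $cR^n/\lambda$ points which meets every compact convex set $L$ satisfying*
$$L\subseteq y+RS,\qquad S\subseteq L-L,\qquad\operatorname{vol}(L-L)\ge\lambda^n\operatorname{vol}S .$$

*Proof.* Assume $U\subseteq S\subseteq nU$ and $y=0$.

(a) Take $v\in S'$ and an index $a$ with $|v_a|=|v|$. The double cone over $U\cap\{x_a=0\}$ with apexes $\pm v$ lies in $S'$ and has volume $2^n|v|/n$. Hence $|v|\le n\operatorname{vol}S\le c_0$.

(b) We may assume $\lambda\le2R$, since otherwise there is no such $L$. Put $h=1/(2n+2)$, $q=\lfloor\lambda\rfloor$ and
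$$\Gamma=\{x\in h\mathbb Z^n\cap nRU\mid x_a\in qh\mathbb Z\text{ for some }a\}.$$
The cardinality of $\Gamma$ is at most
$$n\Big(1+\frac{2nR}{qh}\Big)\Big(1+\frac{2nR}h\Big)^{n-1}\le \frac{cR^n}{\lambda}.$$

Let $L$ be as in the statement. By the volume condition and $U\subseteq S$, there are $v\in L-L$ and $a$ with $|v_a|\ge\lambda$. From (2.1) we obtain
$$L\supseteq g+h[-v,v]+hU .$$
The segment $g+h[-v,v]$ contains a point whose $a$-th coordinate belongs to $qh\mathbb Z$. Rounding its other coordinates to $h\mathbb Z$ produces a point of $L\cap\Gamma$. $\square$

## 3 Upper bounds for approximate infimizers

We first isolate the structure which the scalarizations of a convex function possess. Let $\Omega=[0,1]^m$.

**Definition 3.1.** A *quadratic family* $(\xi,r)$ consists of a bounded map $\xi\colon\Omega\to X$ and convex, lower semi-continuous functions $r_w\colon X\to[0,+\infty]$, $w\in\Omega$, such that
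$$\forall w,w'\in\Omega\colon\quad r_w(\xi(w'))\le|w-w'|^2 .\tag{3.1}$$
A set $M\subseteq X$ *$\varepsilon$-serves* $E\subseteq\Omega$ if for each $w\in E$ there is $x\in M$ with $r_w(x)\le\varepsilon$. We denote by $T(\varepsilon)$ the least integer such that, for every quadratic family, $\Omega$ is $\varepsilon$-served by at most $T(\varepsilon)$ points.

No measurability of $\xi$ is assumed. By (3.1), a cube of side $\sqrt\varepsilon$ is $\varepsilon$-served by one point, so $T(\varepsilon)\le\lceil\varepsilon^{-1/2}\rceil^m$. Rescaling $w$ and dividing $r_w$ by $s^2$ shows that
$$\text{every cube of side }s\text{ in }\Omega\text{ is }\varepsilon\text{-served by at most }T(\varepsilon/s^2)\text{ points.}\tag{3.2}$$

The next lemma uses the nearest point parametrization of [6] and [3].

**Lemma 3.2.** *Let $f\in\mathcal K$. There are $2d$ quadratic families, each with a map $u\colon\Omega\to\mathbb S$ satisfying $e_{u(w)}=16m\,r_w$, such that the ranges of the $2d$ maps cover $\mathbb S$. In particular,*
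$$N(f,\varepsilon)\le2d\;T\big(\varepsilon/(16m)\big).\tag{3.3}$$

*Proof.* For $y$ in the boundary of $[-2,2]^d$, let $z(y)$ be the nearest point of $P$. Put
$$u(y)=\frac{y-z(y)}{\|y-z(y)\|},$$
and choose $x(y)$ with $(x(y),z(y))\in K$. The functional $u(y)$ attains its maximum over $P$ at $z(y)$. Every $u\in\mathbb S$ occurs: follow the ray with direction $u$ from a maximizer of $u$ to the boundary of the cube.

The maps $y\mapsto z(y)$ and $y\mapsto y-z(y)$ are nonexpansive. Since $\|y-z(y)\|\ge1$, the vector $u(y)$ is the metric projection of $y-z(y)$ onto $B$, so $y\mapsto u(y)$ is nonexpansive as well. Hence
$$e_{u(y)}(x(y'))\le u(y)\big(z(y)-z(y')\big)\le\big(u(y)-u(y')\big)\big(z(y)-z(y')\big)\le\|y-y'\|^2 .$$
Each of the $2d$ facets of the cube is parametrized by $\Omega$ such that $\|y-y'\|^2\le16m|w-w'|^2$. This gives the families, and (3.3) follows from lemma 2.3. $\square$

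**Proposition 3.3.** *Let $0<\varepsilon\le1$.*

*(a) If $(\xi,r)$ is a quadratic family and $D=\operatorname{cl}\operatorname{co}\xi(\Omega)$, then $\Omega$ is $\varepsilon$-served by at most $c\varepsilon^{-\dim D}$ points.*

*(b) Every $f\in\mathcal K$ satisfies $N(f,\varepsilon)\le c\varepsilon^{-n}$ and $N(f,\varepsilon)\le N^-(f,\varepsilon)\le c\varepsilon^{-m/2}$.*

*Proof.* (a) The case $\dim D=0$ is trivial. We have $r_w(\xi(w))=0$ and $r_w\le1$ on $D$, hence $r_w\le\varepsilon$ on $\xi(w)+\varepsilon(D-\xi(w))$. Apply lemma 2.4 (b) in the affine hull of $D$, with $S=\varepsilon(D-D)$, $R=1/\varepsilon$ and $\lambda=1$.

(b) The first bound follows from (a) and (3.3). For the second, consider each family of lemma 3.2 and divide $\Omega$ into at most $c\varepsilon^{-m/2}$ cubes of side at most $\sqrt{\varepsilon/(16m)}$. From each cube which contains a point $w$ with $u(w)\in C^-$, select one such point. The corresponding points $\xi(w)$ belong to $\Sigma(f)$. By (3.1) and lemma 2.3, they form an $\varepsilon$-infimizer. $\square$

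The two bounds coincide for $m=2n$, and the rest of this section improves them in that case. A *cube of level $j$* is one of the $2^{mj}$ closed dyadic cubes of side $2^{-j}$ in $\Omega$. The logarithm will come from the factor $\kappa^{-m}$ in the following lemma.

**Lemma 3.4.** *Let $\kappa\ge1$ be an integer, $0<\delta<1$, and let $E$ be a union of cubes of level $\kappa$. Let $\xi$ map $E$ into a normed space $Y$ such that*
$$\forall w,w'\in E\colon\quad\|\xi(w)-\xi(w')\|_Y\le\max\{|w-w'|,2^{-\kappa}\}^2 .$$
*Then there is $t\ge2^{-\kappa/2}$ with the following property. After discarding some of the cubes, of total volume at most $\delta$, the image of the remaining ones is covered by at most $c(\delta^2\kappa t)^{-m}$ balls of radius $109t^2$.*

*Proof.* Assume $E\ne\emptyset$. Put $h=2^{-\kappa}$ and $\rho=\operatorname{dist}(\cdot,E)$.

*Step 1: an estimate along segments.* We claim that
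$$\forall w,w'\in E\colon\quad\|\xi(w)-\xi(w')\|_Y\le36\int_{[w,w']}(\rho+h)+36h^2 .\tag{3.4}$$
Start at $p_0=w$. Given $p_k$, put $\sigma_k=\rho(p_k)+h$ and move towards $w'$ by $\sigma_k/2$, stopping if $w'$ is reached. This ends with $p_l=w'$ after finitely many steps.

Let $v_k\in E$ be a nearest point to $p_k$, so that $v_0=w$ and $v_l=w'$. Since $\rho$ is $1$-Lipschitz, $|v_k-v_{k+1}|\le3\sigma_k$. Hence
$$\|\xi(v_k)-\xi(v_{k+1})\|_Y\le9\sigma_k^2 .$$
On a step of full length we have $\rho+h\ge\sigma_k/2$, so the integral of $\rho+h$ over this step is at least $\sigma_k^2/4$. For the last step, $\sigma_{l-1}\le h+\sigma_{l-1}/2$, that is $\sigma_{l-1}\le2h$. Summation gives (3.4).

*Step 2: the choice of $t$.* Let $\rho_t=\rho\,\mathbf 1_{\{\rho\le t\}}$. By Fubini's theorem,
$$\int_0^\infty\Big(\int_\Omega\rho_t\Big)\frac{dt}{t^2}=\operatorname{vol}(\Omega\setminus E)\le1 .$$
The integral of $1/t$ over $[2^{-\kappa/2},2^{-\kappa/4}]$ is $(\kappa/4)\log2>\kappa/6$. Therefore, this interval contains a number $t$ with
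$$\int_\Omega\rho_t\le\frac{6t}\kappa .\tag{3.5}$$
Note that $h\le t^2$ and $\kappa t\le\kappa2^{-\kappa/4}\le3$.

Put $\ell(w,w')=\int_{[w,w']}\rho_t$. Suppose that $w,w'\in E$ and that $\rho$ attains the value $t$ on $[w,w']$. By the Lipschitz property, the part of the segment before the first such point contributes at least $t^2/2$ to $\ell(w,w')$. The same holds for the part after the last such point. Thus, $\ell(w,w')<t^2$ forces $\rho=\rho_t$ on the whole segment, and (3.4) yields
$$w,w'\in E,\quad\ell(w,w')<t^2\quad\Rightarrow\quad\|\xi(w)-\xi(w')\|_Y\le108t^2 .\tag{3.6}$$

*Step 3: averaging over segments.* Divide $\Omega$ into $q^m$ cubes of side $1/q$, where
$$q=\Big\lceil\frac{24\cdot2^m}{\delta^2\kappa t}\Big\rceil\le\frac{48\cdot2^m}{\delta^2\kappa t}.$$
Each such cube $V$ satisfies
$$\int_V\int_V\ell(w,w')\,dw\,dw'\le\frac{2^m}q\operatorname{vol}V\int_V\rho_t .\tag{3.7}$$
Indeed, $\ell(w,w')\le q^{-1}\int_0^1\rho_t((1-\tau)w+\tau w')\,d\tau$. For fixed $\tau$, use $(1-\tau)w+\tau w'$ as a new variable, in place of $w'$ if $\tau\ge1/2$ and in place of $w$ otherwise. The Jacobian factor is at most $2^m$.

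Call $V$ *heavy* if $\operatorname{vol}(E\cap V)\ge\frac\delta2\operatorname{vol}V$. By (3.7), each heavy cube contains a point $w_V\in E$ with
$$\int_V\ell(w_V,w')\,dw'\le\frac{2^{m+1}}{\delta q}\int_V\rho_t .$$
Let $G$ be the union, over all heavy $V$, of the sets $\{w'\in E\cap V\mid\ell(w_V,w')<t^2\}$. Markov's inequality and (3.5) give
$$\operatorname{vol}(E\setminus G)\le\frac\delta2+\frac{2^{m+1}}{\delta qt^2}\cdot\frac{6t}\kappa\le\delta .$$

Discard the cubes of level $\kappa$ in $E$ which do not meet $G$. The image of each remaining cube has diameter at most $h^2\le t^2$. By (3.6), it lies in the ball of radius $109t^2$ around one of the at most $q^m$ points $\xi(w_V)$. $\square$

A quadratic family does not come with a norm for which the assumption of lemma 3.4 holds. In the next proof, suitable norms are extracted from the family, depending on location and scale.

**Lemma 3.5.** *Let $m=2n$, let $J\ge1$ be an integer and $0<\varepsilon\le16^{-J}$. Then*
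$$T(\varepsilon)\le c\,\varepsilon^{-n}J^{-m}+2^{-m-1}\,2^{mJ}\,T(4^J\varepsilon).$$

*Proof.* Fix a quadratic family and put $D=\operatorname{cl}\operatorname{co}\xi(\Omega)$. If $\dim D<n$, proposition 3.3 (a) gives the bound $c\varepsilon^{1-n}\le c\varepsilon^{-n}J^{-m}$. So assume $\dim D=n$. We will $\varepsilon$-serve all cubes of level $J$, except for some of total volume at most $2^{-m-1}$, by $c\varepsilon^{-n}J^{-m}$ points. The claim then follows by applying (3.2) to the exceptional cubes.

*Step 1: the shape of a cube.* For a cube $Q$ of level $l$, let
$$D(Q)=\operatorname{cl}\operatorname{co}\{\xi(w)\mid w\in\Omega,\ \operatorname{dist}(w,Q)\le2^{-l}\}.$$
Denote by $Q^j$ the cube of level $j\le l$ containing $Q$, and define the symmetric body
$$S(Q)=\operatorname{co}\bigcup_{j=0}^l4^j\big(D(Q^j)-D(Q^j)\big).$$
If $Q\subseteq W$ are dyadic cubes of level at most $J$, then $D(Q)\subseteq D(W)$. Consequently,
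$$S(W)\subseteq S(Q)\subseteq4^JS(W).\tag{3.8}$$

For $Q$ of level $J$ and $w\in Q$, put
$$L(w,Q)=\xi(w)+\frac\varepsilon4\operatorname{co}\bigcup_{j=0}^J4^j\big(D(Q^j)-\xi(w)\big).$$
By (3.1), $r_w\le4^{1-j}$ on $D(Q^j)$. Since $r_w(\xi(w))=0$ and $\varepsilon4^{j-1}\le1$, convexity gives $r_w\le\varepsilon$ on $L(w,Q)$. Hence it suffices to meet the sets $L=L(w,Q)$. By their definition,
$$L\subseteq D,\qquad L\subseteq\xi(w)+\frac\varepsilon4S(Q),\qquad L-L\supseteq\frac\varepsilon4S(Q).\tag{3.9}$$

*Step 2: types.* Let $p\ge0$ be the largest integer with $2p(p+1)\le J$, and put $j_i=\lfloor J/i\rfloor$ for $1\le i\le p+1$. For $i\le p$,
$$\kappa_i:=j_i-j_{i+1}\ge\frac J{i(i+1)}-1\ge\frac J{2i(i+1)}\ge1 .$$
The *type* of a cube $Q$ of level $J$ is the least $i\le p$ with
$$\operatorname{vol}S(Q^{j_i})\le2^n\operatorname{vol}S(Q^{j_{i+1}}),$$
and it is $p+1$ if there is no such $i$. Since $j_1=J$, a cube of type $i$ satisfies
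$$\operatorname{vol}S(Q)\ge2^{n(i-1)}\operatorname{vol}S(Q^{j_i}).\tag{3.10}$$

*Step 3: cubes of type $p+1$.* We have $S(\Omega)=D-D$. By (3.8)–(3.10), lemma 2.4 (b) applies to all sets $L(w,Q)$ with $Q$ of type $p+1$, with the data
$$y\in D,\qquad S=\frac\varepsilon4S(\Omega),\qquad R=\frac4\varepsilon,\qquad\lambda=2^p .$$
These cubes are therefore served by $c\varepsilon^{-n}2^{-p}$ points. This number is at most $c\varepsilon^{-n}J^{-m}$ because $J<2(p+1)(p+2)$.

*Step 4: cubes of type $i\le p$.* Write $a=j_{i+1}$ and $b=j_i$, and fix a cube $W$ of level $a$. Let $E$ be the union of the cubes $Q'\subseteq W$ of level $b$ with $\operatorname{vol}S(Q')\le2^n\operatorname{vol}S(W)$. Every cube of type $i$ in $W$ is contained in one of them. By lemma 2.4 (a), they satisfy $S(Q')\subseteq c_0S(W)$.

Take $w,w'\in E$, with $w$ in such a cube $Q'$. Let $j$ be the largest integer in $[a,b]$ with $|w-w'|\le2^{-j}$. Both $\xi(w)$ and $\xi(w')$ belong to $D(Q'^{\,j})$, so
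$$\xi(w)-\xi(w')\in4^{-j}S(Q')\subseteq4c_0\max\{|w-w'|,2^{-b}\}^2\,S(W).$$
After rescaling $W$ to $\Omega$, this is the assumption of lemma 3.4 for $\kappa=\kappa_i$ and the norm with unit ball $4^{1-a}c_0S(W)$. We apply the lemma with
$$\delta_i=\frac{2^{-m-1}}{i(i+1)} .$$
It discards cubes of level $b$ of total volume at most $\delta_i\operatorname{vol}W$. The image of the remaining ones is covered by at most $c(\delta_i^2\kappa_it)^{-m}$ translates of $\alpha S(W)$, where
$$\alpha=436\,c_0\,4^{-a}t^2\ge4^{-b}\ge4^{-J}\ge4^J\varepsilon .$$

Let $Q\subseteq W$ be of type $i$ with $Q^b$ not discarded, and let $w\in Q$. Then $\xi(w)$ lies in one of these translates, say $y+\alpha S(W)$. By (3.8)–(3.10), the set $L=L(w,Q)$ satisfies
$$L\subseteq y+2\alpha S(W),\qquad L-L\supseteq\frac\varepsilon4S(W),\qquad\operatorname{vol}(L-L)\ge2^{n(i-1)}\operatorname{vol}\Big(\frac\varepsilon4S(W)\Big).$$
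For each translate, apply lemma 2.4 (b) with $S=\frac\varepsilon4S(W)$, $R=8\alpha/\varepsilon$ and $\lambda=2^{i-1}$. The number of points used for $W$ is at most
$$c\,(\delta_i^2\kappa_it)^{-m}\Big(\frac{4^{-a}t^2}\varepsilon\Big)^n2^{-i}
=c\,(\delta_i^2\kappa_i)^{-m}\,2^{-i}\varepsilon^{-n}\operatorname{vol}W
\le c\,i^{6m}2^{-i}\,\varepsilon^{-n}J^{-m}\operatorname{vol}W .$$
The equality uses $m=2n$, which makes $t$ cancel.

Finally, sum over $W$ and $i$. Since $\sum_ii^{6m}2^{-i}<\infty$, at most $c\varepsilon^{-n}J^{-m}$ points are used. The discarded cubes have total volume at most $\sum_i\delta_i\le2^{-m-1}$. $\square$

For $0<\varepsilon\le1/4$, define
$$\Psi(\varepsilon)=\begin{cases}\varepsilon^{-(d-1)/2}&:\ d<2n+1,\\[2pt]\big(\varepsilon\log^2(1/\varepsilon)\big)^{-n}&:\ d=2n+1,\\[2pt]\varepsilon^{-n}&:\ d>2n+1.\end{cases}$$
We can now state the first main result.

**Theorem 3.6.** *There is $c=c(n,d)$ such that $N(f,\varepsilon)\le c\,\Psi(\varepsilon)$ for all $f\in\mathcal K$ and all $0<\varepsilon\le1/4$.*

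*Proof.* By proposition 3.3 (b), only the case $m=2n$ remains. Put
$$\Theta_k=k^m2^{-mk}\,T(4^{-k}),\qquad k\ge1 .$$
Then $\Theta_1\le1$. For $k\ge2$, apply lemma 3.5 with $\varepsilon=4^{-k}$ and $J=\lfloor k/2\rfloor$. Since $J\ge k/3$ and $k-J\ge k/2$, we obtain
$$\Theta_k\le3^mc+\tfrac12\Theta_{k-J}.$$
By induction, the sequence $(\Theta_k)$ is bounded. As $T$ is nonincreasing, $T(\varepsilon)\le c\,\Psi(\varepsilon)$ follows for all $\varepsilon\le1/4$. Now use (3.3). $\square$

## 4 An extremal function

One construction gives the matching lower bound in all three cases.

Let $b_j(\tau)=\lfloor2^j\tau\rfloor\bmod2$ be the $j$-th binary digit of $\tau\in\mathbb R$. Put $\eta_j=4^{-j}/16$. Choose a continuous function $g_j\colon\mathbb R\to[0,1]$ which agrees with $b_j$ at all points with distance at least $\eta_j$ from $2^{-j}\mathbb Z$. For $w\in\mathbb R^m$, let $\beta_1(w),\beta_2(w),\dots$ be the sequence
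$$g_1(w_1),\dots,g_1(w_m),\ g_2(w_1),\dots,g_2(w_m),\ \dots$$
and define the continuous map $\zeta_n\colon\mathbb R^m\to[0,1]^n$ by
$$\zeta_n(w)_a=\sum_{l=1}^\infty2^{-l}\beta_{(l-1)n+a}(w),\qquad a=1,\dots,n .$$

Let $\zeta_n^0$ be defined in the same way with $b_j$ in place of $g_j$. The binary digits of a uniformly distributed point are independent and fair. Hence $\zeta_n^0$ maps Lebesgue measure on $\Omega$ to Lebesgue measure on $[0,1]^n$. Moreover, if two sequences in $[0,1]$ agree in their first $jm$ terms, then the points assigned to them by the above formula have distance at most
$$2^{-\lfloor jm/n\rfloor}\le2\cdot2^{-jm/n}.\tag{4.1}$$

**Lemma 4.1.** *Let $\gamma_1,\dots,\gamma_k>0$ satisfy $\sum_j2^j\gamma_j\le1/16$. There is a compact set $G\subseteq\Omega$ with $\operatorname{vol}G\ge(3/4)^m$ such that, for $w\in G$, $w'\in\mathbb R^m$ and $j\le k$,*
$$|w-w'|\le\gamma_j\quad\Rightarrow\quad g_j(w'_a)=b_j(w_a)\ \text{ for }a=1,\dots,m .$$

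*Proof.* Let $G$ consist of the points of $\Omega$ whose coordinates have distance at least $\eta_j+\gamma_j$ from $2^{-j}\mathbb Z$ for all $j\le k$. In each coordinate, this excludes a set of measure at most $\sum_j2^{j+1}(\eta_j+\gamma_j)\le1/4$. $\square$

Since $C^-$ has interior points, there is an affine map $\pi\colon Z\to\mathbb R^m$ with $\pi(C^-\cap\mathbb S)\supseteq\Omega$. To obtain one, project orthogonally along a non-zero interior vector of $C^-$, then dilate and translate. Let $\Lambda$ be a Lipschitz constant of $\pi$. For each $w\in\Omega$, fix $u_w\in C^-\cap\mathbb S$ with $\pi(u_w)=w$. Then
$$\forall v\in\mathbb S\colon\quad|\pi(v)-w|^2\le\Lambda^2\|v-u_w\|^2=2\Lambda^2\big(1-u_w(v)\big).\tag{4.2}$$

**Theorem 4.2.** *Let $f\in\mathcal K$ be generated by*
$$K=\operatorname{co}\Big(\big\{\big(\zeta_n(\pi(v)),v\big)\mid v\in\mathbb S\big\}\cup\big([-2,3]^n\times\{0\}\big)\Big).$$
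*There is $c=c(n,d,C)>0$ such that $N(f,\varepsilon)\ge c\,\Psi(\varepsilon)$ for all $0<\varepsilon\le1/4$.*

*Proof.* The set $K$ is compact, and $P=B$. Choose $k\ge1$ with $4^{-k-1}<\varepsilon\le4^{-k}$. Put
$$s_k=\sum_{j=1}^k2^{j-jm/(2n)},\qquad\gamma_j=\frac{2^{-jm/(2n)}}{16s_k},$$
and take $G$ from lemma 4.1. Keeping only the last term of the sum gives
$$2^{-km/n}\le s_k^24^{-k}.\tag{4.3}$$

We claim that
$$\forall w\in G,\ \forall w'\in\mathbb R^m\colon\quad|\zeta_n(w')-\zeta_n^0(w)|\le c\,s_k^2\big(4^{-k}+|w-w'|^2\big).\tag{4.4}$$
If $g_j(w'_a)=b_j(w_a)$ for all $j\le k$ and all $a$, this follows from (4.1) and (4.3). Otherwise, let $j\le k$ be the first index for which one of these equations fails. Then $|w-w'|>\gamma_j$, and (4.1) gives
$$|\zeta_n(w')-\zeta_n^0(w)|\le2\cdot2^{-(j-1)m/n}=2^{1+m/n}(16s_k\gamma_j)^2\le c\,s_k^2|w-w'|^2 .$$
This proves (4.4).

Next, we show that
$$\forall w\in G,\ \forall(x,z)\in K\colon\quad|x-\zeta_n^0(w)|\le c\,s_k^2\big(4^{-k}+1-u_w(z)\big).\tag{4.5}$$
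For the points $(\zeta_n(\pi(v)),v)$, this follows from (4.4) and (4.2). On $[-2,3]^n\times\{0\}$, the left hand side is at most $3$, while $1-u_w(z)=1$ and $s_k\ge s_1>0$. Since the left hand side is convex and the right hand side is affine in $(x,z)$, the inequality extends to $K$.

Let $M$ be a finite $\varepsilon$-infimizer and $w\in G$. By lemma 2.3, there is $(x,z)\in K$ with $x\in M$ and $1-u_w(z)\le\varepsilon\le4^{-k}$. Thus, by (4.5), the cubes of radius $c\,s_k^24^{-k}$ around the points of $M$ cover $\zeta_n^0(G)$. Since $\zeta_n^0$ preserves measure,
$$(3/4)^m\le\#M\cdot\big(c\,s_k^24^{-k}\big)^n,\qquad\text{hence}\qquad\#M\ge c\,\big(4^k/s_k^2\big)^n .$$
Finally, $s_k\le c\,2^{k-km/(2n)}$ if $m<2n$, $s_k=k$ if $m=2n$, and $s_k\le c$ if $m>2n$. These are the three cases of $\Psi$. $\square$

**Remark 4.3.** Every scalarization of this function has exactly one minimizer, and it lies in $[0,1]^n$. Moreover, the functions $x\mapsto\max_{K_x}u$, $u\in\mathbb S$, are concave on $[-2,3]^n$ with values in $[0,1]$, hence $1$-Lipschitz on $[-1,2]^n$. So $f$ is Lipschitz for the Hausdorff distance on a neighborhood of $\Sigma(f)$. The lower bound is therefore caused neither by non-uniqueness nor by the boundary of the domain.

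**Example 4.4.** Let $n=1$ and $C=\{0\}$. The values of $f$ are the parallel sections of a compact convex set in $\mathbb R^{1+d}$, and $I(f)$ is its shadow in $\mathbb R^d$. One wants to recover the shadow within $\varepsilon$ as the convex hull of finitely many sections. By theorems 3.6 and 4.2, the worst-case number of sections has order $\varepsilon^{-1/2}$ for bodies in $\mathbb R^3$, order $\varepsilon^{-1}/\log^2(1/\varepsilon)$ for bodies in $\mathbb R^4$, and order $\varepsilon^{-1}$ in all higher dimensions.

## 5 Approximate $C^-$-solutions

We now impose conditions on the individual points of an $\varepsilon$-infimizer. Following [9], a point $x\in\operatorname{dom}f$ is a *minimizer* if $f(y)\supseteq f(x)$ implies $f(y)=f(x)$. The first proposition collects the conditions which do not change the worst-case order. Its part (a) is the familiar domination argument, compare [9].

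**Proposition 5.1.** *Let $f\in\mathcal K$ and $0<\varepsilon\le1/4$.*

*(a) There is an $\varepsilon$-infimizer consisting of $N(f,\varepsilon)$ minimizers.*

*(b) There is an $\varepsilon$-infimizer in $\operatorname{co}\Sigma(f)$ with at most $c\,\Psi(\varepsilon)$ points.*

*(c) If $n=1$, then $N^-(f,\varepsilon)\le2N(f,\varepsilon)$.*

*Proof.* (a) For $x\in\operatorname{dom}f$, the set $\{y\mid f(y)\supseteq f(x)\}$ is non-empty and compact, since $f$ has a closed graph and a compact domain. Along a chain of values of $f$, these sets are nested and so have a common point. By Zorn's lemma, each $x\in\operatorname{dom}f$ can be replaced by a minimizer $y$ with $f(y)\supseteq f(x)$.

(b) The set $\Sigma(f)$ is a projection of the compact set
$$\{(x,z,u)\in K\times(C^-\cap\mathbb S)\mid u(z)=\max\nolimits_Pu\},$$
so it is compact. Therefore $K\cap(\operatorname{co}\Sigma(f)\times Z)$ generates a function in $\mathcal K$. Its scalarizations have the same minimal values as those of $f$, so its infimum is $I(f)$. Apply theorem 3.6 to this function.

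(c) Take a finite $\varepsilon$-infimizer. Replace each of its points $x$ by the nearest points of the compact set $\Sigma(f)$ in $(-\infty,x]$ and in $[x,+\infty)$, as far as they exist. Suppose $u\in C^-\cap\mathbb S$ and $e_u(x)\le\varepsilon$, and let $x_u$ be a $u$-solution. One of the new points lies between $x$ and $x_u$. By convexity, $e_u\le\varepsilon$ at this point, and lemma 2.3 applies. $\square$

The last main result shows that for $n\ge2$ no estimate like (c) is possible.

**Theorem 5.2.** *Let $n\ge2$, and let $\omega\colon(0,1/4]\to[1,\infty)$ satisfy $\omega(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$. There is $f\in\mathcal K$ such that, for all $0<\varepsilon\le1/4$,*
$$N(f,\varepsilon)\le\omega(\varepsilon)\qquad\text{and}\qquad N^-(f,\varepsilon)\ge c\,\varepsilon^{-(d-1)/2}.$$
*The constant $c>0$ depends only on $d$ and $C$.*

*Proof.* Use $\pi$, $\Lambda$ and $u_w$ from section 4. Define
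$$\theta=\zeta_1\circ\pi\colon\mathbb S\to[0,1],\qquad\chi(\tau)=(\tau,\tau^2,0,\dots,0)\in X .$$
Choose $1/4\ge\varepsilon_0>\varepsilon_1>\dots$, tending to $0$, such that $\omega(\varepsilon)\ge2^{l+1}$ whenever $\varepsilon<\varepsilon_l$.

For a closed dyadic interval $\Delta=[\tau_1,\tau_2]\subseteq[0,1]$, put $x_\Delta=\frac12(\chi(\tau_1)+\chi(\tau_2))$. Let
$$A_*=\{(\chi(\theta(v)),v)\mid v\in\mathbb S\},\qquad A_l=\bigcup_{\Delta\text{ of length }2^{-l}}\{x_\Delta\}\times(1-\varepsilon_l)\,\theta^{-1}(\Delta)\quad(l\ge0).$$
These sets are compact, and the largest distance of a point of $A_l$ from $A_*$ tends to $0$. Hence $A=A_*\cup\bigcup_lA_l$ is compact. Let $f$ be generated by $K=\operatorname{co}A$. Again, $P=B$.

*The upper bound for $N$.* If $u\in\mathbb S$ and $\theta(u)$ lies in a dyadic interval $\Delta$ of length $2^{-l}$, then $(1-\varepsilon_l)u\in K_{x_\Delta}$, so $e_u(x_\Delta)\le\varepsilon_l$. Thus $N(f,\varepsilon_l)\le2^l$. It follows that $N(f,\varepsilon)=1$ for $\varepsilon\ge\varepsilon_0$, and that $N(f,\varepsilon)\le2^{l+1}\le\omega(\varepsilon)$ for $\varepsilon_{l+1}\le\varepsilon<\varepsilon_l$.

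*The $z^*$-solutions and their values.* For $u\in\mathbb S$, the only point $(x,z)\in A$ with $u(z)=1$ is $(\chi(\theta(u)),u)$. The same is then true in $K$. Hence every element of $\Sigma(f)$ has the form $\chi(\tau)$ with $\tau\in\theta(\mathbb S)$.

The affine function $x\mapsto x_2-2\tau x_1+\tau^2$ takes the value $(\tau'-\tau)^2$ at $\chi(\tau')$. It is therefore positive at every $x_\Delta$ and at every $\chi(\tau')$ with $\tau'\ne\tau$. Consequently,
$$K_{\chi(\tau)}=\operatorname{co}\theta^{-1}(\tau).\tag{5.1}$$

*The lower bound for $N^-$.* Since $N^-\ge1$, it suffices to consider $\varepsilon$ so small that there is $k\ge1$ with
$$\Lambda\sqrt{2\varepsilon}\le\frac{2^{-k}}{32}<2\Lambda\sqrt{2\varepsilon}.$$
Take $G$ from lemma 4.1 for $\gamma_1=\dots=\gamma_k=2^{-k}/32$.

Let $M\subseteq\Sigma(f)$ be a finite $\varepsilon$-infimizer and $w\in G$. By lemma 2.3 and (5.1), there are $\chi(\tau)\in M$ and $v\in\mathbb S$ with $\theta(v)=\tau$ and $1-u_w(v)\le\varepsilon$. By (4.2), $|\pi(v)-w|\le2^{-k}/32$. Lemma 4.1 and (4.1), used for $\zeta_1$, now give
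$$|\tau-\zeta_1^0(w)|\le2\cdot2^{-km}.$$
So $\zeta_1^0(G)$ is covered by $\#M$ intervals of length $4\cdot2^{-km}$. Since $\zeta_1^0$ preserves measure,
$$\#M\ge\tfrac14(3/4)^m\,2^{km}\ge c\,\varepsilon^{-m/2}.\qquad\square$$

**Remark 5.3.** If $f\in\mathcal K$ is Lipschitz for the Hausdorff distance on its whole domain, then a sufficiently fine net in $\Sigma(f)$ shows $N^-(f,\varepsilon)=O(\varepsilon^{-n})$, with a constant depending on $f$. For $d>2n+1$, the function in theorem 5.2 therefore cannot be Lipschitz up to the boundary of its domain, which is where its $z^*$-solutions lie.

**Corollary 5.4.** *For $0<\varepsilon\le1/4$, up to factors depending only on $n$, $d$ and $C$,*
$$\sup_{f\in\mathcal K}N(f,\varepsilon)\asymp\Psi(\varepsilon),\qquad\sup_{f\in\mathcal K}N^-(f,\varepsilon)\asymp\begin{cases}\Psi(\varepsilon)&:\ n=1,\\ \varepsilon^{-(d-1)/2}&:\ n\ge2.\end{cases}$$
*Each of these orders is attained by one function for all $\varepsilon$ simultaneously.*

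*Proof.* The first statement combines theorems 3.6 and 4.2. The second follows from the first and proposition 5.1 (c) if $n=1$, and from proposition 3.3 (b) and theorem 5.2 if $n\ge2$. $\square$
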